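# How Much Strength Can Be Borrowed in Private?

Claude

*Autonomous unpublished manuscript*

## The Minimax Regret of Differentially Private Empirical Bayes

### Abstract

Empirical Bayes methods use $n$ past tasks to imitate the Bayes rule of an unknown prior. In the normal means model their regret is $1/n$ up to logarithms. We determine the minimax regret when each past task is protected by central or local differential privacy. For priors within a constant factor of $\mathcal N(0,sI)$, the locally private regret is $(n\varepsilon^2)^{-\gamma_s/2}$ up to logarithms, for an explicit exponent $\gamma_s\in(1,2)$. In the central model we characterize the regret for all $\varepsilon\le1$ and find the exact polynomial threshold at which privacy stops being free. We also give rates for lighter and heavier tails. A noisy histogram followed by a linear program attains all these rates, and is optimally robust to contaminated tasks. The proof also identifies the best constant, $\log 3$, in the comparison of Hellinger and total variation distances between Gaussian mixtures.

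## 1 Introduction

A learner that has seen many related tasks can use them in place of a prior. This idea goes back to Robbins (1956). It also describes the aim of pretraining an in-context learner, which should come close to the Bayes predictor of an unknown task distribution (Teh et al., 2025). For Gaussian observations and sub-Gaussian priors, the excess risk over the Bayes rule, called the *regret*, can be made $\mathrm{polylog}(n)/n$ without any parametric assumption (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020).

In many applications a task is a person, such as a patient or a student. One person's estimate then depends on everyone else's record, and it is natural to require differential privacy (Dwork et al., 2006).

Privacy hides the number of records in sparsely populated regions, but the Bayes rule must still be estimated there. A Gaussian mixture is analytic, so part of the hidden information can be recovered from the bulk of the data. How much can be recovered, and what regret remains?

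### 1.1 Main Results

Let $\eta=1/(n\varepsilon)$ under central privacy and $\eta=1/(\varepsilon\sqrt n)$ under local privacy. For $s>0$ define

$$
\gamma_s=2-2\,\frac{\operatorname{artanh}\frac1{2\sqrt{1+s}}}{\operatorname{artanh}\frac1{\sqrt{1+s}}},
\qquad
\xi_s=\frac12+\frac{1}{2\sqrt{1+2s}\,\operatorname{artanh}\frac1{\sqrt{1+2s}}}. \tag{1.1}
$$

**Theorem 1.1 (Informal).** *In any fixed dimension, and up to logarithmic factors, the minimax regret is as follows.*

| Tails of the prior | Regret when $\eta\ge n^{-1/2}$ | Regret is $1/n$ when |
|---|---|---|
| $\exp(-\lvert\theta\rvert^p)$, $p<2$ | $\eta$ | $\eta\asymp1/n$ |
| Gaussian with variance $s$ | $\eta^{\gamma_s}$ | $\eta\le n^{-\xi_s}$ |
| $\exp(-\lvert\theta\rvert^p)$, $2<p\le\infty$ | $\eta^{\,2-\frac{2\log3+o(1)}{(1-2/p)\log\log(1/\eta)}}$ | $\eta\le n^{-1/2-\nu}$, any fixed $\nu>0$ |

*The exponents $1$, $\xi_s$ and $1/2$ in the last column cannot be decreased.*

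Under local privacy the condition $\eta\ge n^{-1/2}$ always holds. For example, at $s=1$ and $\varepsilon=1$ the locally private regret is $n^{-0.580\ldots}$.

The contributions are the following.

**(1)** We give a polynomial-time procedure, `NoisyPrior`, that satisfies pure differential privacy (Theorem 3.2).

**(2)** We prove matching upper and lower bounds on the regret (Theorems 4.1–4.3). The lower bounds allow approximate privacy in the central model and full interaction in the local model. For Gaussian tails, the regret is not the sum of a sampling term and a privacy term.

**(3)** We show that the same procedure is optimal under contamination (Theorem 5.1). We also find how large the Hellinger distance between two Gaussian mixtures can be, given their total variation distance (Proposition 5.2).

### 1.2 Related literature and notations

Without privacy, Polyanskiy and Wu (2021) showed that logarithmic factors in the regret are unavoidable. Our lower bounds build on their construction, which perturbs a Gaussian prior by Hermite functions and truncates a narrow Gaussian to obtain bounded priors. Related perturbations appear in Kim (2014) and Kim and Guntuboyina (2022).

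The closest work is Jung and Gao (2026), which answers a question of Jia et al. (2023). For compactly supported priors, they prove $H\le\mathrm{TV}^{1-O(1/\log\log(1/\mathrm{TV}))}$, show that the order of the correction is right, and apply this to empirical Bayes under contamination. Combined with private density estimation (Bun et al., 2019), their inequality gives regret $(1/n+\eta^2)^{1-o(1)}$ for bounded priors in the central model. We find the leading constant of the correction and treat unbounded priors, for which the exponent itself changes. To our knowledge, the minimax regret under privacy has not been determined before. Kim et al. (2026) work in the other direction, using empirical Bayes to improve private mechanisms.

Moduli of continuity are a standard route to minimax rates (Donoho and Liu, 1991). Total variation is the relevant distance under local privacy (Rohde and Steinberger, 2020) and under contamination (Chen et al., 2018). Central privacy mixes it with the Hellinger distance (Canonne et al., 2019). Our main step is to evaluate the modulus, through a sharp weighted form of the classical two-constants theorem (Lemma A.5). Batenkov et al. (2019) use potential theory for a related extrapolation problem.

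#### 1.2.1 Notation

The density of $\mathcal N(0,vI_d)$ is $\varphi_v$, and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. We put $L=\log(1/\eta)$. Constants $c,C>0$ depend only on $d$ and the class of priors. We write $\Lambda$ for a factor $L^C$ that may change from line to line. The notation $A\approx B$ means $B/\Lambda\le A\le\Lambda B$. We assume that $\eta$ is below a small constant, and $o(1)$ refers to $\eta\to0$.

## 2 Problem Formulation

Tasks $\theta_1,\dots,\theta_n\in\mathbb R^d$ are drawn independently from an unknown prior $G$. We observe $X_i\sim\mathcal N(\theta_i,I_d)$, whose marginal density is $f_G=G*\varphi_1$. For a new task $(\theta,X)$, the Bayes rule is given by Tweedie's formula,

$$m_G(x)=\mathbb E[\theta\mid X=x]=x+\nabla\log f_G(x).$$

The regret of a rule $m$ is

$$\mathrm{Reg}_G(m)=\mathbb E|m(X)-\theta|^2-\mathbb E|m_G(X)-\theta|^2=\int|m-m_G|^2f_G .$$

This includes in-context linear regression with an orthonormal design. If a prompt has responses $y=A\theta+\mathcal N(0,I)$ with $A^\top A=I$, then $X=A^\top y$ is sufficient. For an isotropic query $q$, the regret is the excess error of the prediction $\langle m(X),q\rangle$ over the Bayes prediction.

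We consider two families of priors.

- The class $\mathcal G_s$ consists of the priors whose density lies between $\varphi_s/K$ and $K\varphi_s$, for a fixed $K\ge2$.
- The class $\mathcal L_{p,M}$ consists of the priors with $\int e^{(|\theta|/M)^p}dG\le2$. For $p=\infty$ it consists of the priors supported in $\{|\theta|\le M\}$.

## 3 Differentially Private Empirical Bayes

A procedure maps $X_1,\dots,X_n$ to a random rule $\hat m$. Throughout, $0\le\delta\le\varepsilon\le1$.

**Definition 3.1.** A procedure is *centrally private* if, for every $x$, every measurable set $S$ and all samples $\mathcal D,\mathcal D'$ differing in one record,

$$\mathbb P_{\mathcal D}[\hat m(x)\in S]\le e^{\varepsilon}\,\mathbb P_{\mathcal D'}[\hat m(x)\in S]+\delta .$$

It is *locally private* if $\hat m$ is computed from a transcript with two properties. Each message depends only on one record and on earlier messages. The whole transcript is $(\varepsilon,0)$-differentially private in each record.

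The central requirement protects only one prediction at a time, which strengthens our lower bounds. Our algorithm protects the entire rule. In either model, the minimax regret is

$$\mathcal R(\mathcal G)=\inf_{\hat m\text{ private}}\ \sup_{G\in\mathcal G}\ \mathbb E\,\mathrm{Reg}_G(\hat m).$$

Let $R=\lceil C_0L^{1/\min(p,2)}\rceil$, where $C_0$ is a large constant and $p=2$ for $\mathcal G_s$. Divide the cube $Q=[-R,R]^d$ into *blocks* of side $R^{-1}$, and divide the blocks into *bins* of side $R^{-6}$.

> **Algorithm 1: `NoisyPrior`**
>
> **Input:** records $X_1,\dots,X_n$; class $\mathcal G$; privacy level $\varepsilon$.
>
> 1. Encode each record by its vector of bin indicators. Records outside $Q$ become zero.
> 2. *Central model:* average the vectors, then add independent Laplace noise of scale $2/(n\varepsilon)$ to each coordinate. *Local model:* add independent Laplace noise of scale $2/\varepsilon$ to each coordinate of each vector, then average. Call the result $(\hat p_J)$.
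> 3. Find $\hat G\in\mathcal G$ such that every bin $J$ satisfies
> $$\Big|\int_Jf_{\hat G}-\hat p_J\Big|\le L^3\Big(\sqrt{\max(\hat p_J,0)/n}+\eta\Big).$$
> If the search fails, take any $\hat G\in\mathcal G$.
>
> **Output:** $\hat m=m_{\hat G}$.

**Theorem 3.2.** *The release of $\hat G$ is $(\varepsilon,0)$-private in the chosen model. Step 3 can be carried out by a linear program with $\Lambda\eta^{-d}$ variables.*

The proof, in Section A.1, specifies the linear program.

## 4 Cost of Privacy in Empirical Bayes

For $g:\mathbb R^d\to[-1,1]$ with $\int g\varphi_s=0$, let $h_g=(g\varphi_s)*\varphi_1$. Define

$$
\Omega_s(n,\eta)=\sup_g\Big\{\int\frac{h_g^2}{\varphi_{1+s}}\ :\ |h_g|\le\sqrt{\varphi_{1+s}/n}+\eta\ \text{ on }\mathbb R^d\Big\}. \tag{4.1}
$$

**Theorem 4.1.** *In both privacy models, $\mathcal R(\mathcal G_s)\approx\Omega_s(n,\eta)$.*

This is proved in Section A.2. All upper bounds in this section are attained by `NoisyPrior`.

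**Remark 4.1.** The two terms in the constraint are the sampling noise and the privacy noise. The first shrinks in the tails and the second does not. Using the constraint separately at each point gives only $\Omega_s\le\Lambda\eta$. The next theorem, proved in Section A.3, measures the gain from analyticity.

**Theorem 4.2 (Gaussian tails).** *Fix $s>0$, and let $\gamma_s,\xi_s$ be as in (1.1).*

*(i) If $\eta\ge n^{-1/2}$, then $\mathcal R(\mathcal G_s)\approx\eta^{\gamma_s}$.*

*(ii) If $\eta\le n^{-\xi_s}$, then $\mathcal R(\mathcal G_s)\approx1/n$.*

*(iii) For every $\xi<\xi_s$ there is $c_\xi>0$ such that $\mathcal R(\mathcal G_s)\ge n^{-1+c_\xi}$ whenever $\eta\ge n^{-\xi}$ and $n$ is large.*

**Remark 4.2.** In familiar parametric problems, the private risk is the sum of a statistical term and a privacy term (Cai et al., 2021). Here that would suggest the formula $1/n+(n\varepsilon)^{-\gamma_s}$, which is false. At $s=1$ it predicts that central privacy is free for $\varepsilon\ge n^{-0.139\ldots}$. The true threshold is $n^{-0.061\ldots}$. The reason is that sampling noise in the bulk is amplified when it is extrapolated into the region that privacy hides.

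The exponent $\gamma_s$ tends to $2$ as $s\to0$ and to $1$ as $s\to\infty$. These limits match lighter and heavier tails.

**Theorem 4.3 (Other tails).**

*(i) Let $2<p\le\infty$. If $\eta\ge n^{-1/2}$, then*

$$\mathcal R(\mathcal L_{p,M})=\eta^2\exp\Big(\frac{2\log3+o(1)}{1-2/p}\cdot\frac L{\log L}\Big). \tag{4.2}$$

*If $\eta\le n^{-1/2}$, then $\mathcal R(\mathcal L_{p,M})=n^{-1+o(1)}$. If $\eta\le n^{-1/2-\nu}$ for a fixed $\nu>0$ and $n$ is large, then $\mathcal R(\mathcal L_{p,M})\approx1/n$.*

*(ii) Let $0<p<2$, or let $p=2$ and $M\ge\sqrt2$. Then $\mathcal R(\mathcal L_{p,M})\approx\eta$.*

This is proved in Section A.4.

## 5 Robustness properties of `NoisyPrior`

Suppose now that the training records are drawn from $(1-\omega)f_G+\omega D$, where $D$ is arbitrary and $\omega$ is known. Regret is still measured on a clean task, and the supremum defining $\mathcal R$ also ranges over $D$.

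**Theorem 5.1.** *Theorems 4.1–4.3 hold under contamination, with $\eta$ replaced by $\eta+\omega$ in the statements and in Algorithm 1.*

The same arguments compare two distances between mixtures. Let

$$\mathcal H(\mathcal G,\eta)=\sup\{H^2(f_G,f_{G'}):G,G'\in\mathcal G,\ \mathrm{TV}(f_G,f_{G'})\le\eta\}.$$

**Proposition 5.2.** *We have $\mathcal H(\mathcal G_s,\eta)\approx\eta^{\gamma_s}$. For $2<p\le\infty$, the quantity $\mathcal H(\mathcal L_{p,M},\eta)$ equals the right side of (4.2). In particular, priors supported in a fixed ball satisfy*

$$H\le\mathrm{TV}^{\,1-\frac{\log3+o(1)}{\log\log(1/\mathrm{TV})}},$$

*and the constant $\log3$ cannot be decreased.*

Both results are proved in Section A.5.

## 6 Conclusion

Without privacy, the tails considered here affect the regret only through logarithms. With privacy, they determine its exponent.

Our results treat a fixed dimension and a known class of priors. For $n^{-\xi_s}<\eta<n^{-1/2}$, Theorem 4.1 characterizes the regret, but we have no closed form for its exponent. We also do not determine the exponent for the boundary class $\mathcal L_{2,M}$ with $M<\sqrt2$.

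## References

- D. Batenkov, L. Demanet, H. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems*.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu (2019). Private hypothesis selection. *NeurIPS*.
- T. T. Cai, Y. Wang, L. Zhang (2021). The cost of privacy. *Ann. Statist.*
- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- M. Chen, C. Gao, Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- D. Donoho, R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- J. Indritz (1961). An inequality for Hermite polynomials. *Proc. AMS*.
- Z. Jia, Y. Polyanskiy, Y. Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*.
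- W. Jiang, C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*
- M. Joseph, J. Mao, S. Neel, A. Roth (2019). The role of interactivity in local differential privacy. *FOCS*.
- J. Jung, C. Gao (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. Preprint.
- A. K. H. Kim (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*.
- A. K. H. Kim, A. Guntuboyina (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.*
- M. Kim, J. Park, S. Jung (2026). Enhancing differentially private mechanisms via empirical Bayes. arXiv:2606.21107.
- Y. Polyanskiy, Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
- H. Robbins (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
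- A. Rohde, L. Steinberger (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*
- S. Saha, A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*
- A. Teh, M. Jabbour, Y. Polyanskiy (2025). Solving empirical Bayes via transformers. Preprint.

## A Theoretical Details

We allow contamination throughout. Thus $\eta=\eta_0+\omega$, where $\eta_0$ is $1/(n\varepsilon)$ or $1/(\varepsilon\sqrt n)$. In all cases $\eta\ge1/n$. Put $\iota=R^{-d-1}$. For $s>0$ and $\kappa\in[\frac12,1]$, define

$$
a=\sqrt{\frac{\kappa}{\kappa+s}},\qquad \ell=\operatorname{artanh}a,\qquad
\gamma(s,\kappa)=2-\frac2\ell\operatorname{artanh}\Big(a-\frac a{2\kappa}\Big). \tag{A.1}
$$

Then $\gamma(s,1)=\gamma_s$ and $\gamma(s,\frac12)=2$. At $\kappa=\frac12$ we have $\xi_s=\frac12(1+a/\ell)$. The lemmas used below are proved in Section A.6.

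### A.1 Proof of Theorem 3.2

Changing a record changes its indicator vector by at most $2$ in $\ell_1$ norm. Privacy follows from the Laplace mechanism and post-processing.

Partition $Q$ into grid cells of diameter at most $\eta$, with the origin a grid point, and treat $Q^c$ as one more cell. Step 3 searches the following subfamily of $\mathcal G$.

- For $\mathcal G_s$, use the priors whose density ratio to $\varphi_s$ is constant on each cell. Averaging the ratio over cells, with weight $\varphi_s$, maps $\mathcal G_s$ into this subfamily and preserves cell masses.
- For $\mathcal L_{p,M}$, use the priors supported on grid points. Rounding coordinates toward zero, and sending $Q^c$ to the origin, maps $\mathcal L_{p,M}$ into this subfamily.

All constraints are linear in the cell or point masses. Both maps move mass by at most $\eta$, except for a total mass of at most $\eta^{10}$ (Lemma A.1). Hence every $G\in\mathcal G$ has a representative $G^\circ$ in the subfamily with $\mathrm{TV}(f_G,f_{G^\circ})\le\eta$. ∎

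### A.2 Proof of Theorem 4.1

*Upper bound.* Work on the event of Lemma A.3. The measure $G-\hat G$ has density $g_0\varphi_s$ with $|g_0|\le K$, and $f_G/\varphi_{1+s}\in[1/K,K]$. By (A.6), $g_0/\Lambda$ is feasible in (4.1). By (A.7), the regret is at most $\Lambda(\Omega_s+\eta^{10})$.

Off this event the regret is at most $C$, by Lemma A.1(b). Lemma A.6 with $\kappa=1$ gives $\Omega_s\ge\eta^2/\Lambda$, so the terms of order $\eta^{10}$ are negligible.

*Lower bound.* Let $g$ be feasible in (4.1). Let $G_0$ and $G_1$ have densities $\varphi_s$ and $(1+\iota g/2)\varphi_s$. Both lie in $\mathcal G_s$ and satisfy the hypothesis of Lemma A.4.

Put $F=h_g/\varphi_{1+s}$. Then $|F|\le1$ and $\int F\varphi_{1+s}=0$. Tweedie's formula gives $m_{G_1}-m_{G_0}=\nabla\log(1+\iota F/2)$. By the Gaussian Poincaré inequality,

$$
\int|m_{G_1}-m_{G_0}|^2\min(f_{G_0},f_{G_1})\ \ge\ c\iota^2\int|\nabla F|^2\varphi_{1+s}\ \ge\ \frac{c\iota^2}{1+s}\int\frac{h_g^2}{\varphi_{1+s}}. \tag{A.2}
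$$

Apply Lemma A.4 with $u_j=m_{G_j}(x)$, and integrate against $\min(f_{G_0},f_{G_1})$. The two expected regrets sum to at least one tenth of the left side of (A.2). Take the supremum over $g$. ∎

### A.3 Proof of Theorem 4.2

By Theorem 4.1 it suffices to estimate $\Omega_s$. Let $g$ be feasible and write $t=|x|/\sqrt{1+s}$. Then $|h_g|\le\varphi_{1+s}\le e^{-t^2/2}$. In particular, $Q^c$ contributes at most $\eta^{10}$ to the integral in (4.1). Since $Q$ has volume at most $\Lambda$, an upper bound on $h_g^2e^{t^2/2}$ is enough. We apply Lemma A.5 to the measure with density $g\varphi_s/2$, with $\beta=\frac12$.

(i) Here $|h_g|\le2\eta$. Lemma A.5 with $\kappa=1$ and $\mu=\eta$ gives $h_g^2e^{t^2/2}\le4\eta^{\gamma_s}$. Lemma A.6 with $\kappa=1$ gives the matching lower bound.

(ii) Take $\kappa=\frac12$ and $\mu=n^{-1/2}$, so that $r^2=2(a/\ell)\log n$ in Lemma A.5. For $t\le r$,

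$$\eta\le n^{-\xi_s}=\mu e^{-r^2/4}\le\mu e^{-t^2/4}.$$

Hence $|h_g|\le2\mu e^{-t^2/4}$ for $t\le r$, and the lemma gives $h_g^2e^{t^2/2}\le4/n$ everywhere. Lemma A.6 with $\kappa=\frac12$ gives the matching lower bound, since $L\asymp\log n$.

(iii) We may assume $\xi>\frac12$. The quantity $\Omega_s$ is nondecreasing in $\eta$. So Lemma A.6 gives, for every $\kappa\in[\frac12,1]$,

$$\Omega_s(n,\eta)\ge\frac{c\,n^{-E(\kappa)}}{\log n},\qquad E(\kappa)=\big(1-\kappa+(2\kappa-1)\xi\big)\,\gamma(s,\kappa).$$

At $\kappa=\frac12$ we have $E=1$ and $\partial_\kappa\gamma=-4a/\ell$. Therefore

$$E'(\tfrac12)=2(2\xi-1)-2a/\ell=4(\xi-\xi_s)<0 .$$

Choose $\kappa$ slightly larger than $\frac12$, and use $L\le\log n$. ∎

### A.4 Proof of Theorem 4.3

As $\sigma\to0$, we have $2\operatorname{artanh}\frac1{2\sqrt{1+\sigma}}\to\log3$ and $\operatorname{artanh}\frac1{\sqrt{1+\sigma}}\sim\frac12\log\frac1\sigma$. Hence, if $\sigma=L^{-(1-2/p)+o(1)}$ with $p>2$, then

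$$\eta^{\gamma_\sigma}=\eta^2\exp\Big(\frac{2\log3+o(1)}{1-2/p}\cdot\frac L{\log L}\Big). \tag{A.3}$$

*Part (i), upper bounds.* Take $\sigma=L^{-(1-2/p)}\log^2L$ and write $t=|x|/\sqrt{1+\sigma}$. For $p<\infty$,

$$\sup_{u\ge0}\Big\{\frac{u^2}{2\sigma}-\Big(\frac uM\Big)^p\Big\}\le C\sigma^{-p/(p-2)}\le\frac{CL}{\log^2L}.$$

So every prior in the class has $\int e^{|\theta|^2/(2\sigma)}dG\le\exp(CL/\log^2L)$. For $p=\infty$ this bound is immediate.

Put $B=\exp(C'L/\log^2L)$ with $C'$ large. Then

$$f_G+f_{\hat G}\le Be^{-t^2/2}\ \text{ on }\mathbb R^d,\qquad f_G\ge e^{-t^2/2}/B\ \text{ on }Q. \tag{A.4}$$

The first bound uses $|x-\theta|^2+|\theta|^2/\sigma\ge t^2$. The second uses Lemma A.1(a) and $R+\sigma R^2=o(L/\log^2L)$.

Work on the event of Lemma A.3, whose complement contributes at most $C\eta^{10}$. Put $h=f_G-f_{\hat G}$ and $\mu=\max(\eta,n^{-1/2})$. Then $|h|\le B\mu$, so Lemma A.5 applies to $(G-\hat G)/B$ with $s=\sigma$ and $\kappa=1$.

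If $\eta\ge n^{-1/2}$, take $\beta=\frac12$. This gives $h^2/f_G\le B^3\eta^{\gamma_\sigma}$ on $Q$. Now (A.7) and (A.3) give the upper bound in (4.2).

If $\eta\le n^{-1/2}$, take $\beta=\frac14$. Then $b\le\frac34$ and $\ell\to\infty$, so

$$h^2/f_G\le n^{-1+o(1)}e^{-t^2/4}\quad\text{on }Q. \tag{A.5}$$

This gives regret $n^{-1+o(1)}$. Suppose further that $\eta\le n^{-1/2-\nu}$. Where $f_G\ge n\eta^2$, (A.6) gives $h^2/f_G\le\Lambda/n$. Elsewhere in $Q$, (A.4) gives $e^{-t^2/2}\le Bn^{-2\nu}$, so (A.5) gives $h^2/f_G\le1/n$. The regret is therefore at most $\Lambda/n$.

*Part (i), lower bounds.* The bound $c/n$ follows from Le Cam's two-point method, applied to point masses at distance $n^{-1/2}$.

For (4.2), take $\sigma=c_1L^{-(1-2/p)}$ and $T=C_1\sqrt{\sigma L}$. First choose $C_1$ so that $\int_{|\theta|>T}(1+|\theta|^2)\varphi_\sigma\le\eta^{10}$. Then choose $c_1$ so small that

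$$(|\theta|/M)^p\le|\theta|^2/(8d\sigma)\quad\text{for }|\theta|\le T.$$

This is possible because $\sigma T^{p-2}=c_1^{p/2}C_1^{p-2}$. For $p=\infty$, choose $c_1$ so that $T\le M$.

Take $g$ from Lemma A.6 with $s=\sigma$ and $\kappa=1$, so that $|h_g|\le\eta$. Form $G_0,G_1$ as in Section A.2, and let $\tilde G_j$ be $G_j$ conditioned on $|\theta|\le T$. Since

$$\int e^{|\theta|^2/(8d\sigma)}\varphi_\sigma=(1-\tfrac1{4d})^{-d/2}<1.2,$$

both $\tilde G_j$ lie in $\mathcal L_{p,M}$. Conditioning changes each marginal by $O(\eta^{10})$, uniformly and in $L^1$. Thus $|f_{\tilde G_1}-f_{\tilde G_0}|\le\iota\eta$, and Lemma A.4 applies to $\tilde G_0,\tilde G_1$.

We may assume $|\hat m|\le T$, since projection onto this ball preserves privacy and does not increase $\mathrm{Reg}_{\tilde G_j}$. The Bayes risk of $G_j$ is at least $G_j(|\theta|\le T)$ times that of $\tilde G_j$. Splitting the risk of $\hat m$ according to whether $|\theta|\le T$ therefore gives

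$$\mathrm{Reg}_{G_j}(\hat m)\le\mathrm{Reg}_{\tilde G_j}(\hat m)+4\int_{|\theta|>T}|\theta|^2dG_j\le\mathrm{Reg}_{\tilde G_j}(\hat m)+C\eta^{10}.$$

Apply Lemma A.4 with $u_j=m_{G_j}(x)$, and integrate against $\min(f_{G_0},f_{G_1})$. By (A.2) and Lemma A.6, we get $\mathcal R\ge\eta^{\gamma_\sigma}/\Lambda-C\eta^{10}$. Conclude with (A.3).

*Part (ii).* The upper bound follows from (A.7). For the lower bound, put $w=\iota\eta$ and $A=\sqrt{2\log(1/w)}$. Let $G_0$ be the point mass at $0$. Obtain $G_1$ by moving mass $w$ to $(A,0,\dots,0)$.

Both priors are in the class, because $we^{(A/M)^p}\le1$. Their marginals differ by at most $\iota\eta$. For $x_1\ge A$, the second atom has posterior probability at least $\frac12$ under $G_1$. Hence

$$\int|m_{G_1}-m_{G_0}|^2\min(f_{G_0},f_{G_1})\ge\frac{A^2}8\,\mathbb P[\mathcal N(0,1)\ge A]\ge cw .$$

Lemma A.4 completes the proof. ∎

### A.5 Proof of Theorem 5.1 and Proposition 5.2

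The preceding proofs allow $\omega>0$, so they prove Theorem 5.1.

For the proposition, suppose $\mathrm{TV}(f_G,f_{G'})\le\eta$ and put $h=f_G-f_{G'}$. Lemmas A.1 and A.2 give $|h|\le\Lambda\eta$ everywhere. Also $H^2\le\int_Qh^2/f_G+2\eta^{10}$. The applications of Lemma A.5 with $\kappa=1$, $\beta=\frac12$ and $\mu=\eta$ in Sections A.3 and A.4 now give the upper bounds.

For the lower bounds, use the pairs built from Lemma A.6 with $\kappa=1$. Their marginals differ pointwise by at most $\iota\eta$, so their total variation distance is at most $(2R)^d\iota\eta+\eta^{10}\le\eta$. Before conditioning, $H^2\ge c\iota^2\int h_g^2/\varphi_{1+s}$, with $s=\sigma$ in the case of $\mathcal L_{p,M}$. Conditioning changes $H$ by $O(\eta^5)$. Lemma A.6 and (A.3) finish the proof. ∎

### A.6 Auxiliary Lemmas

In Lemmas A.1–A.4, $\mathcal G$ is any one of the classes of Section 2.

**Lemma A.1.** *Every $G\in\mathcal G$ satisfies:*

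*(a) $f_G(x)\ge c\,e^{-(|x|+C)^2/2}$.*

*(b) $|\nabla\log f_G(x)|\le|x|+C$. In particular, $f_G$ varies by at most a constant factor on each block.*

*(c) Each of $G(Q^c)$, $\sup_{Q^c}f_G$ and $\int_{Q^c}(1+|x|^2)f_G$ is at most $\eta^{10}$.*

*Proof.* We have $G(|\theta|>u)\le C\exp(-cu^{\min(p,2)})$. This gives (c) for large $C_0$. It also puts half the mass in a ball of radius $C$, which gives (a). By Jensen's inequality,

$$e^{|\nabla\log f_G(x)|^2/2}\le\mathbb E\big[e^{|\theta-x|^2/2}\mid X=x\big]=(2\pi)^{-d/2}/f_G(x).$$

Together with (a), this gives (b). ∎

**Lemma A.2.** *Let $h$ be a difference of two Gaussian mixtures $f_G-f_{G'}$. On every block $I$,*

$$\sup_I\,(|h|+|\nabla h|)\le\Lambda\Big(\max_{\text{bins }J\subset I}\Big|\int_Jh\Big|+\eta^{10}\Big).$$

*Proof.* The function $h$ is entire, with $|h(z)|\le2e^{|\operatorname{Im}z|^2/2}$. By Cauchy's estimates, its Taylor coefficients at the center of $I$ are bounded by $C$. Since $R$ is large, the Taylor polynomial of degree $k=\lceil L\rceil\le R^2$ approximates both $h$ and $\nabla h$ on $I$ to within $\eta^{10}$.

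Markov's inequality states that a polynomial $P$ of degree $k$ on an interval of length $1/R$ satisfies $\sup|P'|\le2k^2R\sup|P|$. Apply it in each coordinate. With $S=\sup_I|h|$, we get

$$\sup_I|\nabla h|\le CR^5(S+\eta^{10}).$$

Compare $h$ with its average on a bin $J$ where $S$ is attained:

$$S\le R^{6d}\Big|\int_Jh\Big|+CR^{-1}(S+\eta^{10}).$$

Rearranging proves the lemma. ∎

**Lemma A.3 (Accuracy of the fit).** *Let $G\in\mathcal G$, $f=f_G$ and $h=f-f_{\hat G}$. With probability at least $1-\eta^{10}$,*

$$|h|\le\Lambda\big(\sqrt{f/n}+\eta\big)\quad\text{on }\mathbb R^d, \tag{A.6}$$

$$\mathrm{Reg}_G(m_{\hat G})\le\Lambda\Big(\eta^{10}+\min\Big\{\eta,\int_Q\frac{h^2}f\Big\}\Big). \tag{A.7}$$

*Proof.* Let $p_J=\int_Jf$ and $\Delta_J=|\hat p_J-p_J|$. Contamination moves each bin probability by at most $\omega\le\eta$. Apply Bernstein's inequality to the counts and to the Laplace noise, and take a union bound. With the stated probability, all bins satisfy

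$$\Delta_J\le CL\big(\sqrt{p_J/n}+\eta\big).$$

The numbers $\sqrt{p_J/n}$ and $\sqrt{\max(\hat p_J,0)/n}$ differ by at most $\sqrt{\Delta_J/n}$. Since $CL\sqrt{\Delta_J/n}\le\Delta_J/2+C^2L^2/n$ and $1/n\le\eta$, the representative $G^\circ$ of Section A.1 is feasible in Step 3. The same comparison gives $|\int_Jh|\le\Lambda(\sqrt{p_J/n}+\eta)$.

Lemmas A.2 and A.1(b) now bound both $|h|$ and $|\nabla h|$ on $Q$ by the right side of (A.6). Outside $Q$, (A.6) follows from Lemma A.1(c).

Tweedie's formula gives

$$m_G-m_{\hat G}=(\nabla h-h\nabla\log f_{\hat G})/f .$$

By Lemma A.1(b), this difference also has norm at most $2|x|+C$. So $Q^c$ contributes at most $C\eta^{10}$ to the regret, and on $Q$,

$$|m_G-m_{\hat G}|^2f\le\Lambda\min\big\{(|h|+|\nabla h|)^2/f,\ f\big\}.$$

The right side is at most $\Lambda\min\{1/n+\eta^2/f,\ f\}\le\Lambda\eta$. By Lemma A.2 and Cauchy–Schwarz, it is also at most $\Lambda(\int_Ih^2/f+\eta^{10})$ on each block $I$. Here we used $\min\{\eta^{20}/f,f\}\le\eta^{10}$. Integrating gives (A.7). ∎

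**Lemma A.4 (Indistinguishable priors).** *Let two priors in $\mathcal G$ have marginals $f_0,f_1$ with $|f_1-f_0|\le\iota(\sqrt{f_0/n}+\eta)$ everywhere. There are contaminating distributions such that every private procedure satisfies, for all $x,u_0,u_1\in\mathbb R^d$,*

$$\mathbb E_0|\hat m(x)-u_0|^2+\mathbb E_1|\hat m(x)-u_1|^2\ge|u_0-u_1|^2/10 .$$

*Proof.* Since $|u-u_0|^2+|u-u_1|^2\ge|u_0-u_1|^2/2$, it suffices to show that the two laws of $\hat m(x)$ are within total variation $4/5$.

Write $f_1-f_0=h_1+h_2$, where $h_1$ is the restriction to $Q\cap\{f_0\ge n\eta^2\}$. On that set $f_0\ge1/n$. Hence

$$|h_1|\le2\iota\sqrt{f_0/n}\le2\iota f_0,\qquad \alpha:=\int|h_2|\le2\iota\eta(2R)^d+2\eta^{10}=o(\eta).$$

Thus $f_*=f_0+h_1-(\int h_1)f_0$ is a density, and $\mathrm{TV}(f_*,f_1)\le\alpha$. Also $\chi^2(f_*\|f_0)\le4\iota^2(2R)^d/n=o(1/n)$. By Pinsker's inequality, samples of size $n$ from $f_0$ and $f_*$ are within total variation $1/10$. By convexity of relative entropy, this remains true if both receive the same contamination.

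It remains to bound the distance between the outputs under $f_*$ and $f_1$ by $2/3$. If $\omega\ge\eta/2$, then $\alpha\le\omega$, and suitable contaminations make the two data distributions equal. Otherwise $\alpha=o(\eta_0)$, and we leave the data uncontaminated.

- *Central model.* Replace the records one at a time, using a maximal coupling. Each replacement changes the law of $\hat m(x)$ by at most $\alpha(e^\varepsilon-1+\delta)\le3\alpha\varepsilon$. The total is $3n\varepsilon\alpha=o(1)$.
- *Local model.* Joseph et al. (2019) prove that a fully interactive $\varepsilon$-locally private protocol needs $n\ge c/(\varepsilon^2\alpha^2)$ records to distinguish, with probability $2/3$, two laws at total variation distance $\alpha$. Here $n\varepsilon^2\alpha^2=o(1)$, so the transcripts are within total variation $2/3$. ∎

The last two lemmas evaluate the modulus from above and from below.

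**Lemma A.5 (Extrapolation).** *Let $a,\ell$ be as in (A.1), let $\mu\in(0,1)$ and $\beta\in(0,\kappa]$, and put*

$$r^2=\frac{2a\log(1/\mu)}{\kappa\ell},\qquad b=a\Big(1-\frac\beta\kappa\Big),\qquad t=\frac{|x|}{\sqrt{1+s}}.$$

*Let $\pi$ be a signed measure with $(|\pi|*\varphi_1)(x)\le e^{-t^2/2}$ for all $x$, and let $h=\pi*\varphi_1$. Suppose $|h(x)|\le\mu e^{-(1-\kappa)t^2/2}$ whenever $t\le r$. Then, for all $x$,*

$$h(x)^2e^{(1-\beta)t^2}\le\mu^{\,2-2\operatorname{artanh}(b)/\ell}.$$

*Proof.* Fix a unit vector $\mathbf v$ and define the entire function $F(z)=h(\sqrt{1+s}\,z\mathbf v)\,e^{z^2/2}$. For real $u,y$ we have $|h((u+iy)\mathbf v)|\le e^{y^2/2}(|\pi|*\varphi_1)(u\mathbf v)$. The hypotheses therefore give

$$|F(z)|\le e^{s(\operatorname{Im}z)^2/2}\ \text{ on }\mathbb C,\qquad |F(z)|\le\mu e^{\kappa z^2/2}\ \text{ on }[-r,r]. \tag{A.8}$$

We must bound $F(t)^2e^{-\beta t^2}$ for $t\ge0$.

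Use elliptic coordinates $z=r\cosh(u+iv)$, with $0\le u\le\ell$ and $v$ periodic. The function

$$V(u,v)=\log\mu+\frac{\kappa r^2}4\Big[1+\frac{2u}a+\Big(\cosh2u-\frac{\sinh2u}a\Big)\cos2v\Big]$$

is harmonic. We check that it matches (A.8) on both boundaries.

- At $u=0$ we have $z=r\cos v$, and $V=\log\mu+\kappa z^2/2$.
- At $u=\ell$, the definition of $r$ cancels $\log\mu$ against the term $2u/a$. Also $\cosh2\ell-\sinh(2\ell)/a=-1$. So $V=\frac12\kappa r^2\sin^2v$. This equals $s(\operatorname{Im}z)^2/2$, because $\sinh^2\ell=\kappa/s$.

Since $\log|F|$ is subharmonic, the maximum principle gives $\log|F|\le V$ for $0\le u\le\ell$. At $t=r\cosh u$ this reads

$$\log\big(F(t)^2e^{-\beta t^2}\big)\le2\log\mu+\frac{\log(1/\mu)}\ell\,W(u),$$

where $W(u)=b(1+\cosh2u)-\sinh2u+2u$. We have $W'(u)=4\sinh u\,(b\cosh u-\sinh u)$. So $W$ is largest at $u=\operatorname{artanh}b$, where it equals $2\operatorname{artanh}b$. This proves the claim for $r\le t\le r\cosh\ell$.

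For $t\le r$, (A.8) gives the bound $\mu^2e^{(\kappa-\beta)t^2}$, which is at most the bound at $u=0$. For $t\ge r\cosh\ell$, it gives $e^{-\beta t^2}$, which is at most the bound at $u=\ell$. ∎

**Lemma A.6 (Extremal perturbations).** *Let $0<s\le s_0$, $\kappa\in[\frac12,1]$ and $\mu=n^{-(1-\kappa)}\eta^{2\kappa-1}$. There is a function $g$, feasible in (4.1), with*

$$|h_g|\le\mu\,\varphi_{1+s}^{1-\kappa},\qquad\int\frac{h_g^2}{\varphi_{1+s}}\ge\frac{c\,s^2\,\mu^{\gamma(s,\kappa)}}{\log(1/\mu)},$$

*where $c$ depends only on $s_0$.*

*Proof.* Define the Hermite polynomials by $\sum_kH_k(y)w^k/k!=e^{2yw-w^2}$, and put $\psi_k(y)=H_k(y)e^{-y^2/2}/\sqrt{2^kk!}$. Then $|\psi_k|\le1$ (Indritz, 1961). Let $k$ be the least odd integer with $e^{-k\ell}\le\mu$, and set

$$g(\theta)=\psi_k\big(\theta_1\sqrt{a(1+s)/s}\big).$$

This function is odd, so $\int g\varphi_s=0$.

Let $t=x_1/\sqrt{1+s}$ and $y=t\sqrt{\kappa/a}$. Under the prior $\varphi_s$, the argument $Y$ of $\psi_k$ has posterior law $\mathcal N(\sqrt{as}\,t,\ a)$ given $X=x$. Since $e^{-2\ell}=(1-a)/(1+a)$ and $a^2s/(1-a^2)=\kappa$, a Gaussian integral gives

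$$\mathbb E\,e^{2Yw-w^2-Y^2/2}=(1+a)^{-1/2}\exp\Big(2ye^{-\ell}w-e^{-2\ell}w^2-\frac{y^2}2+\frac{\kappa t^2}2\Big).$$

Comparing coefficients of $w^k$,

$$\frac{h_g(x)}{\varphi_{1+s}(x)}=\mathbb E\,\psi_k(Y)=(1+a)^{-1/2}e^{-k\ell}\,\psi_k(y)\,e^{\kappa t^2/2}. \tag{A.9}$$

Because $\varphi_{1+s}\le e^{-t^2/2}$, it follows that

$$|h_g|\le\mu\,\varphi_{1+s}^{1-\kappa}=\big(\sqrt{\varphi_{1+s}/n}\big)^{2-2\kappa}\eta^{2\kappa-1}\le\sqrt{\varphi_{1+s}/n}+\eta .$$

So $g$ is feasible.

Put $b=a(1-\frac1{2\kappa})$. By (A.9),

$$\int\frac{h_g^2}{\varphi_{1+s}}\ge c\,e^{-2k\ell}I_k,\qquad I_k=\int_{\mathbb R}\psi_k(y)^2e^{by^2}dy .$$

Mehler's formula states that $\sum_kw^k\psi_k(y)^2=(1-w^2)^{-1/2}\exp(-\frac{1-w}{1+w}y^2)$. For small $w>0$, integrating gives

$$\sum_kI_kw^k=\sqrt\pi\,(1-w)^{-1/2}\big(1-b-(1+b)w\big)^{-1/2}.$$

Both factors have nonnegative coefficients. Hence

$$I_k\ge\binom{2k}k4^{-k}\Big(\frac{1+b}{1-b}\Big)^k\ge\frac{e^{2k\operatorname{artanh}b}}{2k+1}.$$

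The integral of $h_g^2/\varphi_{1+s}$ is therefore at least $c\,(e^{-k\ell})^{\gamma(s,\kappa)}/(2k+1)$. Finally, $k\le C\log(1/\mu)$ and $e^{-k\ell}\ge\mu e^{-2\ell}\ge\mu s/(4+4s)$. Since $\gamma(s,\kappa)\le2$, the lemma follows. ∎
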